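\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corro}[thm]{Corollary}
\newtheorem{rem}[thm]{Remark}
\newtheorem{ass}{Assumption}
\numberwithin{equation}{section}

\def\R{\mathbb R}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\bP{\mathbf P}
\def\bR{\mathbf R}
\def\eps{\varepsilon}
\def\hel{\mathfrak h}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Cov}{Cov}

\title{Particle approximation of a time-reversed McKean SDE:\\ the exact rate and a $d^{3/2}$ threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The fully backward representation of Izydorczyk, Oudjane and Russo rests on a McKean SDE in $\R^d$ whose drift contains the inverse of the covariance of the solution. We study the associated system of $N$ particles in continuous time, where this inverse is replaced by $\kappa$ times the inverse scatter matrix, $N/2\le\kappa\le 2N$. We assume uniform ellipticity and a strict form of the existence condition for the McKean SDE. The total variation distance between $k$ trajectories and $k$ independent solutions is then bounded above and below by constant multiples of
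$$\min\Big\{1,\ \frac{\sqrt{kd}}{N}\big(\sqrt{kd}+d+|\kappa-N|\big)\Big\},$$
with constants free of $N,k,d,\kappa$. For the usual normalizations, one particle has asymptotically the right law if and only if $N\gg d^{3/2}$. No other $\kappa$ in the above range lowers this threshold, although $N\gg d$ particles already reproduce the covariance.
\end{abstract}

\noindent{\bf 2020 AMS-classification}: 60H10; 60K35; 60B20; 65C35.

\section{Introduction}

Regression Monte-Carlo schemes for stochastic control compute the value function from the final time down to the initial one, on a grid which is usually simulated in the opposite direction. Izydorczyk, Oudjane and Russo \cite{IOR} make both run backwards, by taking as a grid the time-reversal of an Ornstein-Uhlenbeck process
$dx_t=\widetilde b(t,x_t)dt+\sigma(t)dw_t$ in $\R^d$, with a Gaussian law $\nu$ at time $T$. Setting $\Sigma=\sigma\sigma^\top$, they show that the reversed process solves the McKean SDE
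\begin{equation}\label{McKean}
d\xi_t=-\Big(\widetilde b(T-t,\xi_t)+\Sigma(T-t)\Cov(\xi_t)^{-1}(\xi_t-\E\xi_t)\Big)dt+\sigma(T-t)d\beta_t,\qquad \xi_0\sim\nu .
\end{equation}
This is the Gaussian case of the equations considered in \cite{IORT}. The algorithm of \cite{IOR} obtains the mean and the covariance from two ODEs and makes no use of the McKean form. That form suggests letting the grid estimate these two quantities by itself, which leads to the system
\begin{equation}\label{Particles}
\begin{cases}
d\xi^i_t=-\Big(\widetilde b(T-t,\xi^i_t)+\kappa\,\Sigma(T-t)\,\mathsf S_t^{-1}(\xi^i_t-\bar\xi_t)\Big)dt+\sigma(T-t)d\beta^i_t,\qquad 1\le i\le N,\\[2pt]
\bar\xi_t=\frac1N\sum_{i=1}^N\xi^i_t,\qquad \mathsf S_t=\sum_{i=1}^N(\xi^i_t-\bar\xi_t)(\xi^i_t-\bar\xi_t)^\top .
\end{cases}
\end{equation}
The $\xi^i_0$ are i.i.d.\ with law $\nu$ and the $\beta^i$ are independent Brownian motions. The value $\kappa=N$ corresponds to the empirical measure, $\kappa=N-1$ to the unbiased estimator of the covariance, and $\kappa=N-d-2$ to the unbiased estimator of its inverse \cite{Hartlap}. Gaussian scores built from empirical moments have been used in stochastic control, for instance in \cite{Taghvaei}, where the moments come from a separate forward sample.

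Backward schemes are meant for large $d$. We therefore ask how many particles are needed, as a function of $d$, for a trajectory of \eqref{Particles} to have approximately the law of the time-reversal. Two answers come to mind.
\begin{enumerate}
\item The empirical covariance is accurate in operator norm when $N\gg d$.
\item It is accurate in Frobenius norm when $N\gg d^2$, and a direct use of Girsanov's theorem requires this.
\end{enumerate}
Neither is the threshold. We work under Assumption \ref{ass}, which asks for uniform ellipticity and for a margin in the existence condition of \cite{IOR}, and we take $\kappa\in[N/2,2N]$. Theorem \ref{main} states that the total variation distance between $k$ trajectories and $k$ independent solutions of \eqref{McKean} is of the exact order of $\min(1,\eps)$, where
\begin{equation}\label{eps}
\eps:=\frac{kd}{N}+\frac{k^{1/2}d^{3/2}}{N}+\frac{\sqrt{kd}\,|\kappa-N|}{N}.
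\end{equation}
For one particle and $\kappa=N+O(d)$, the threshold is $N\asymp d^{3/2}$. When $d\ll N\ll d^{3/2}$, the system reaches the horizon and has the right covariance, yet the law of each trajectory is asymptotically singular with respect to the intended one.

The reason is that two requirements conflict. The positions have the correct variance for $\kappa=N$, while the increments have the correct variance for $\kappa=N-d-2$. Any $\kappa$ therefore leaves a bias of order at least $d/N$ per coordinate, and $d$ coordinates reveal this bias as soon as $\sqrt d\cdot d/N$ is not small.

For fixed $d$ and $\kappa=N$, \eqref{eps} is the rate $k/N$ that Lacker \cite{Lacker} established for pairwise interactions; see \cite{HCR} for higher order expansions. Arnese and Lacker \cite{AL} recently extended that rate to non-pairwise drifts with six bounded derivatives in space and measure. Their constants depend on the bounds of those derivatives and on the initial law. The drift in \eqref{Particles} is singular, and our aim is precisely the dependence on $d$, so their theorem does not apply. The term $kd/N$ has static analogues, in the Gaussian approximation of a $k\times d$ block of a Haar orthogonal matrix \cite{JiangMa} and in the Hopfield model \cite{Loewe}. Diffusions interacting through their covariance are also familiar from ensemble Kalman filtering \cite{DMT}. We do not know of an earlier estimate for such a system which is two-sided in $N$, $k$ and $d$ simultaneously, nor of an earlier appearance of the term $k^{1/2}d^{3/2}/N$.

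Our upper bound borrows from \cite{Lacker} the projection of the drift on the filtration of $k$ particles and the use of a transport inequality for a conditional law. As in \cite{AL}, we linearize the drift. We then replace their hierarchy of inequalities by a single comparison with the system from which $k$ particles have been removed, in the spirit of the cavity method \cite{MPV}.

Section \ref{S3} states the theorem. It also computes the probability that \eqref{Particles} reaches time $T$, which shows that the margin in Assumption \ref{ass} cannot be dropped. The upper bound is proved in Section \ref{S4} and the lower bound in Section \ref{S5}. Throughout, time is continuous and the coefficients are deterministic. We do not analyze the adaptive choice of $\widetilde b$ made in \cite{IOR}.

\section{Notations}

For a matrix $A$, $|A|$ is the Frobenius norm, $\langle\cdot,\cdot\rangle$ the associated scalar product and $\|A\|$ the operator norm. When $A$ is random, $|A|_p$ and $\|A\|_p$ are the $L^p$ norms of $|A|$ and $\|A\|$. The $i$-th row of a matrix $X$, written as a column vector, is $X^i$, and $X^{[\ell]}$ is the matrix of the first $\ell$ rows. The symbols $\preceq,\prec$ refer to the order of symmetric matrices.

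For probabilities $P,R$ with densities $p,q$, we set $\TV(P,R)=\frac12\int|p-q|$ and $\hel(P,R)^2=\int(\sqrt p-\sqrt q)^2$. The relative entropy is denoted by $H(P|R)$. We recall that $\TV\le\hel\le\sqrt H$.

A standard Gaussian matrix has i.i.d.\ $\mathcal N(0,1)$ entries. If $\mathcal G$ is such a matrix, of size $\ell\times d$, then for $u\ge0$
\begin{equation}\label{DS}
\P\big(\|\mathcal G\|>\sqrt\ell+\sqrt d+u\big)\le e^{-u^2/2},\qquad
\P\big(s_{\min}(\mathcal G)<\sqrt\ell-\sqrt d-u\big)\le e^{-u^2/2},
\end{equation}
where $s_{\min}$ is the least singular value and the second bound is for $\ell\ge d$; see \cite{DS}. For real $r>d-1$, $\mathcal W_r$ is the Wishart law on $d\times d$ positive definite matrices, with density proportional to $(\det w)^{(r-d-1)/2}e^{-\Tr w/2}$. If $W\sim\mathcal W_r$, then $e^\top We\sim\chi^2_r$ for each unit vector $e$, and $1/(W^{-1})_{11}\sim\chi^2_{r-d+1}$; see \cite{Muirhead}.

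Unless otherwise stated, $c,C>0$ and the constants in $O(\cdot)$ depend only on the parameter $\lambda$ of Assumption \ref{ass}, and on $p$ in $L^p$ estimates. They may change from line to line. We always write $n:=N-1$.

\section{The particle system}\label{S3}

\subsection{Around a change of coordinates}

As in \cite{IOR}, let $\widetilde b(t,x)=a(t)x+b_0(t)$ with $a,b_0$ bounded and Borel, and let $\sigma$ be continuous and invertible on $[0,T]$. Let $\nu=\mathcal N(\bar m,\bar Q)$ with $\bar Q\succ0$, and let $m^\nu,Q^\nu$ solve
$$\dot m^\nu=am^\nu+b_0,\quad m^\nu(T)=\bar m,\qquad \dot Q^\nu=aQ^\nu+Q^\nu a^\top+\Sigma,\quad Q^\nu(T)=\bar Q .$$
The existence condition of \cite{IOR} (Assumption 1 there) is $Q^\nu(0)\succeq0$. Under it, \eqref{McKean} has a unique solution, whose mean and covariance at time $t$ are $m^\nu(T-t)$ and $Q^\nu(T-t)$.

Let $\Phi$ solve $\dot\Phi_t=\Phi_ta(T-t)$, $\Phi_0=\bar Q^{-1/2}$, and set
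$$\gamma_t:=\Phi_t\sigma(T-t),\qquad\Gamma_t:=\gamma_t\gamma_t^\top,\qquad K_t:=\int_0^t\Gamma_sds,\qquad Q_t:=I-K_t=\Phi_tQ^\nu(T-t)\Phi_t^\top .$$
The existence condition reads $Q_T\succeq0$. We use the following quantitative version.

\begin{ass}\label{ass}
For a given $\lambda\in\,]0,1[$, we have $T\ge\lambda$, $Q_T\succeq\lambda I$ and $\lambda I\preceq\Gamma_t\preceq\lambda^{-1}I$ for all $t\in[0,T]$.
\end{ass}

Every model with $Q^\nu(0)\succ0$ satisfies this for some $\lambda$. The model $\widetilde b=0$, $\sigma=\bar Q=I$, $T=1/2$ satisfies it with $\lambda=1/2$ in every dimension. Assumption \ref{ass} implies $T\le1/\lambda$ and $K_T\succeq\lambda^2I$.

We apply to every trajectory the map $x_t\mapsto\Phi_t(x_t-m^\nu(T-t))$, which does not change total variation distances. The solution of \eqref{McKean} becomes the Gaussian process
\begin{equation}\label{zeta}
d\zeta_t=-\Gamma_tQ_t^{-1}\zeta_tdt+\gamma_td\beta_t,\qquad\zeta_0\sim\mathcal N(0,I),
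\end{equation}
which has covariance $\E\zeta_s\zeta_t^\top=Q_{s\vee t}$. We call $\mu$ its law on $C([0,T];\R^d)$. The particles become
\begin{equation}\label{eta}
d\eta^i_t=-\kappa\Gamma_tS_t^{-1}(\eta^i_t-\bar\eta_t)dt+\gamma_td\beta^i_t,\qquad \eta^i_0\ \text{i.i.d.}\ \mathcal N(0,I),
\end{equation}
where $\bar\eta$ is their mean and $S$ their scatter matrix.

Let $o_0,\dots,o_n$ be an orthonormal basis of $\R^N$ with $o_0=N^{-1/2}(1,\dots,1)$. Set $Y:=\sum_io_{0i}\eta^i$, and let $X$ be the $n\times d$ matrix with rows $X^j:=\sum_io_{ji}\eta^i$. Then $S=X^\top X$ and
\begin{equation}\label{YX}
dY_t=\gamma_tdB^0_t,\qquad dX_t=-\kappa X_tS_t^{-1}\Gamma_tdt+dB_t\gamma_t^\top .
\end{equation}
Here $B^0$ and $B$ are Brownian motions in $\R^d$ and $\R^{n\times d}$, $Y_0$ and $X_0$ are standard Gaussian, and these four objects are independent. By It\^o's formula,
\begin{equation}\label{Wishart}
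dS_t=(n-2\kappa)\Gamma_tdt+dM_t,\qquad dM_t=X_t^\top dB_t\gamma_t^\top+\gamma_tdB_t^\top X_t .
\end{equation}
So $S$ is a time-inhomogeneous Wishart process \cite{Bru} of negative dimension $n-2\kappa$. For $N\ge d+1$, the system has a unique solution up to the time $\tau:=\lim_j\tau_j$, where
$$\tau_j:=\inf\{t\le T:\ \det S_t\le1/j\ \text{ or }\ \Tr S_t\ge j\},\qquad\inf\emptyset=\infty.$$

Given $k$, we always choose the basis as follows. The vectors $o_1,\dots,o_{k-1}$ span the vectors with zero sum supported by the first $k$ coordinates. If $k<N$, we define $o_k$ by $k^{-1/2}\mathbf 1_{\{1,\dots,k\}}=\sqrt{k/N}\,o_0+\sqrt{1-k/N}\,o_k$. Then $(\eta^1,\dots,\eta^k)$ is obtained from
\begin{equation}\label{contrasts}
\Big(X^1,\dots,X^{k-1},\ \sqrt{k/N}\,Y+\sqrt{1-k/N}\,X^k\Big)
\end{equation}
by an orthogonal transformation of the $k$ labels. Such a transformation preserves $\mu^{\otimes k}$.

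\subsection{The approximation theorem}

Let $P^{N,k}$ be the law of the random element which equals $(\eta^1_t,\dots,\eta^k_t)_{t\le T}$ on $\{\tau>T\}$ and a cemetery point on $\{\tau\le T\}$. Recall that $\eps$ was defined in \eqref{eps}.

\begin{thm}\label{main}
Suppose that Assumption \ref{ass} holds. There are $c,C>0$, depending only on $\lambda$, such that the following holds for all $d\ge1$, $N\ge d+1$, $1\le k\le N$ and $\kappa\in[N/2,2N]$.
\begin{enumerate}
\item $c\min(1,\eps)\le\TV(P^{N,k},\mu^{\otimes k})\le C\min(1,\eps)$.
\item If $N\ge2d$, then $\TV(P^{N,k},\mu^{\otimes k})\ge1-C\eps^{-2}$.
\item If $d+|\kappa-N|\le cN$, then $\P(\tau\le T)\le Ce^{-cN}$.
\end{enumerate}
\end{thm}

The next statement follows at once.

\begin{corro}
Let $N\to\infty$ along a sequence of models as in Theorem \ref{main}, with the same $\lambda$.
\begin{enumerate}
\item If $\kappa=N+O(d)$, then $\TV(P^{N,k},\mu^{\otimes k})\to0$ if and only if $k=o\big(\min(N/d,\,N^2/d^3)\big)$.
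\item Whatever the choice of $\kappa\in[N/2,2N]$, $\TV(P^{N,1},\mu)\to0$ requires $N/d^{3/2}\to\infty$.
\item If $\kappa=N+O(d)$, $d=o(N)$ and $N=o(d^{3/2})$, then $\P(\tau>T)\to1$ and $\TV(P^{N,1},\mu)\to1$.
\end{enumerate}
\end{corro}

\begin{rem}
\begin{enumerate}
\item In the last regime, $\sup_{t\le T}\|S_t/n-Q_t\|\to0$ in probability, by Lemma \ref{moments}. The cemetery convention is immaterial there.
\item The tests used for the lower bound involve the positions at only two instants.
\item Suppose that an estimator of the inverse covariance is a function of $\mathsf S$ and is equivariant under linear changes of coordinates. Its value at $I$ commutes with all orthogonal matrices, so the estimator is a multiple of $\mathsf S^{-1}$. This is why we consider the family \eqref{Particles}.
\end{enumerate}
\end{rem}

\subsection{The lifetime}

We will need the law of $\tau$ when $N$ is close to $d$. For $\Gamma\equiv I$ and a Wishart dimension in $]d-1,d+1[$, the tail of $\tau$ was expressed in \cite{DDMY} as a hypergeometric function of matrix argument; see also \cite{Demni07,Demni08}. That function is a Wishart distribution function, by \cite{Constantine}. The formula extends as follows to negative dimensions and non-commuting coefficients. Assumption \ref{ass} is not used in this subsection.

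\begin{prop}\label{life}
Let $N\ge d+1$, $\kappa\ge N/2$ and $r:=2\kappa-n+d+1$. Let $W\sim\mathcal W_r$ be independent of $S_0\sim\mathcal W_n$. Then
$$\P(\tau>T)=\P\big(K_T^{1/2}WK_T^{1/2}\prec S_0\big).$$
\end{prop}

\begin{proof}
For $K\succ0$ and symmetric $x$, set $F(K,x):=\P(K^{1/2}WK^{1/2}\prec x)$. This vanishes unless $x\succ0$. For $x\succ0$, a change of variables gives
$$F(K,x)=c_{r,d}\Big(\frac{\det x}{\det K}\Big)^{r/2}\int_{0\prec y\prec I}(\det y)^{\frac{r-d-1}2}e^{-\frac12\Tr(K^{-1}x^{1/2}yx^{1/2})}dy .$$
Hence $F$ is smooth on $\{K\succ0,\,x\succ0\}$, and it is at most a constant times $(\det x/\det K)^{r/2}$.

Let $\partial$ be the symmetric matrix with entries $\frac12(1+\delta_{ij})\partial/\partial x_{ij}$, and put
$$\mathcal L^s_\Gamma:=2\sum_{i,j,l,m}x_{ij}\Gamma_{lm}\partial_{jl}\partial_{mi}+s\Tr(\Gamma\partial).$$
By \eqref{Wishart}, $S$ has generator $\mathcal L^{d+1-r}_{\Gamma_t}$. Since $\sum_j\partial_{jl}x_{ij}=\frac{d+1}2\delta_{il}$, the operator $\mathcal L_\Gamma^{d+1}$ is in divergence form. So the formal adjoint of $\mathcal L_\Gamma^{d+1-r}$ is $\mathcal L_\Gamma^{d+1+r}$.

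For $\Theta\succ0$, the Laplace transform of $F(K,\cdot)$ is
$$\widehat F(K,\Theta)=c_d(\det\Theta)^{-\frac{d+1}2}\,\E e^{-\Tr(\Theta K^{1/2}WK^{1/2})}=c_d(\det\Theta)^{-\frac{d+1+r}2}\det(\Theta^{-1}+2K)^{-r/2}.$$
Moreover $\mathcal L^s_\Gamma e^{-\Tr\Theta x}=\big(2\Tr(x\Theta\Gamma\Theta)-s\Tr(\Gamma\Theta)\big)e^{-\Tr\Theta x}$. The tempered distribution $\mathcal L^{d+1-r}_\Gamma F(K,\cdot)$ therefore has Laplace transform
$$-2D_\Theta\widehat F[\Theta\Gamma\Theta]-(d+1+r)\Tr(\Gamma\Theta)\widehat F=D_K\widehat F[\Gamma].$$
Here $D[\cdot]$ denotes a directional derivative, and we used that $\Theta^{-1}$ has derivative $-\Gamma$ in the direction $\Theta\Gamma\Theta$. Integrate this identity along $K+u\Gamma$, $u\ge0$. The Laplace transform is injective on tempered distributions supported by the closed cone, so $D_KF[\Gamma]=\mathcal L^{d+1-r}_\Gamma F$ for $x\succ0$.

Consequently, for $\iota>0$, the process $F(\iota I+K_T-K_t,S_t)$ stopped at $\tau_j$ is a bounded martingale. The process $\Tr S$ is a non-negative local supermartingale, hence has bounded paths. So $\det S_{\tau_j}\to0$ on $\{\tau\le T\}$. Letting $j\to\infty$ gives $\E F(\iota I+K_T,S_0)=\E[F(\iota I,S_T)\mathbf 1_{\tau>T}]$, and we conclude by letting $\iota\to0$.
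\end{proof}

Thus survival is a sample version of the condition $K_T\preceq I$ of \cite{IOR}. At the boundary of that condition, the particle approximation fails even in fixed dimension.

\begin{corro}
Fix $d$ and the coefficients, and let $N\to\infty$ with $\kappa=N+o(\sqrt N)$. Suppose that $Q^\nu(0)\succeq0$ has a kernel of dimension $j\ge1$. Then $\P(\tau>T)$ converges to the probability that a $j\times j$ matrix of the Gaussian orthogonal ensemble is positive definite. This limit is at most $2^{-j}$.
\end{corro}

\begin{proof}
By the central limit theorem, $N^{-1/2}(S_0-NI,\,W-NI)$ converges in law to a pair $(\mathcal G_1,\mathcal G_2)$ of independent matrices of that ensemble. The matrix $S_0-K_T^{1/2}WK_T^{1/2}$ is $NQ_T$ plus a term of order $\sqrt N$. Its block on $(\ker Q_T)^\perp$ is positive definite with probability tending to one. On $\ker Q_T$ we have $K_T=I$, so the Schur complement of that block, divided by $\sqrt N$, converges in law to the compression of $\mathcal G_1-\mathcal G_2$ to $\ker Q_T$. The last assertion holds because the diagonal entries are independent and symmetric.
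\end{proof}

\section{The upper bound}\label{S4}

From now on Assumption \ref{ass} is in force.

\subsection{A truncated system}

Set $\delta:=(\lambda^2/48)^2$ and $f(u):=1/\max(u,\delta)$, extended to symmetric matrices by functional calculus. For $n\ge d$ and $\omega\in\,]0,4]$, consider the equation in $\R^{n\times d}$
\begin{equation}\label{trunc}
dX_t=-X_tG_t\Gamma_tdt+dB_t\gamma_t^\top,\qquad G_t:=\omega f(X_t^\top X_t/n),
\end{equation}
with $X_0$ standard Gaussian. Its drift is globally Lipschitz, by Lemma \ref{Lip}. For $\omega=\kappa/n$, its solution coincides with that of \eqref{YX} as long as $X^\top X\succeq\delta nI$.

In Sections \ref{S4} and \ref{S5}, $X$ denotes the solution of \eqref{trunc} and $S:=X^\top X$. Likewise $\eta^1,\dots,\eta^N$ denote the particles rebuilt from $(Y,X)$. They solve \eqref{eta} with $G_t$ in place of $\kappa S_t^{-1}$, so they are exchangeable, as are the rows of $X$. We write $\widetilde P^{N,k}$ for the law of the first $k$ of them. The original system will only appear through $\tau$ and $P^{N,k}$.

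Let $\bar X$ solve \eqref{trunc} with $Q_t^{-1}$ in place of $G_t$ and with the same $(X_0,B)$. Its rows are independent with law $\mu$. We put
$$\alpha:=|\omega-1|,\qquad\rho:=\sqrt{d/n}+\alpha,\qquad\Delta_t:=S_t/n-Q_t,\qquad D^\ell_t:=(X_t^{[\ell]})^\top X_t^{[\ell]}-\ell Q_t,$$
and we define $\bar D^\ell$ in the same way from $\bar X$. Finally, let $\theta:=\inf\{t\le T:\|\Delta_t\|\ge\lambda/2\}$. Since $\delta\le\lambda/2$, the truncation is inactive before $\theta$. We have
\begin{equation}\label{Taylor}
\|G_t-Q_t^{-1}\|\le C(\|\Delta_t\|+\alpha),\qquad\|G_t-Q_t^{-1}+Q_t^{-1}\Delta_tQ_t^{-1}\|\le C(\|\Delta_t\|^2+\alpha).
\end{equation}
This follows from the resolvent identity if $\|\Delta_t\|\le\lambda/2$, and from the boundedness of $G_t$ otherwise.

\begin{lem}\label{moments}
There is $\rho_0=\rho_0(\lambda)\in\,]0,1]$ such that the following holds for $1\le\ell\le n$, $p\ge2$ and $t\le T$.
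\begin{enumerate}
\item The $L^p$ norms of $\sup_s\|X_s^{[\ell]}\|$ and $\sup_s|X_s^{[\ell]}|$ are at most $C\sqrt{\ell+d}$ and $C\sqrt{\ell d}$ respectively. The same holds for $\bar X$, and $|\bar D^\ell_t|_p\le Cd\sqrt\ell$.
\item If $\rho\le\rho_0$, then
$$\P(\theta\le T)\le Ce^{-cn},\qquad\big|\sup_s\|\Delta_s\|\big|_p\le C\rho,\qquad\|\E\Delta_t\|\le2\alpha+Ce^{-cn}.$$
\item If $\rho\le\rho_0$, then $|X_t^{[\ell]}-\bar X_t^{[\ell]}|_p\le C\rho\sqrt{\ell d}$ and $|D_t^\ell|_p\le C\sqrt{\ell d}\,(\sqrt d+\alpha\sqrt\ell)$.
\end{enumerate}
\end{lem}

\begin{proof}
\begin{enumerate}
\item The matrices $G$ and $Q^{-1}$ are bounded. By Gronwall's lemma, for either norm, it suffices to bound $X_0^{[\ell]}$ and the supremum of the martingale $\int_0^\cdot dB^{[\ell]}\gamma^\top$. The terminal value of the latter is distributed as $\mathcal GK_T^{1/2}$, so Doob's inequality and \eqref{DS} apply. Next, $\E|\bar D_t^\ell|^2=\ell\big((\Tr Q_t)^2+\Tr Q_t^2\big)\le2\ell d^2$. The $L^p$ norms of Gaussian polynomials of bounded degree are equivalent, which gives the last bound.

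\item Up to time $\theta$, \eqref{Wishart} gives
\begin{equation}\label{Delta}
\Delta_t=\Delta_0+2(1-\omega)K_t+M_t/n .
\end{equation}
For a unit vector $e$, the martingale $e^\top M_{\cdot\wedge\theta}\,e/n$ has quadratic variation at most $6/n$. We apply the exponential martingale inequality on a $1/4$-net of the sphere with at most $9^d$ points, and \eqref{DS} to $\Delta_0$. For $u\ge0$ we obtain
$$\P\Big(\sup_{t\le\theta\wedge T}\|\Delta_t\|\ge2\alpha+C\sqrt{\tfrac{d+u}n}+C\tfrac{d+u}n\Big)\le4e^{-u}.$$
For $\rho_0$ small, the choice $u=cn$ gives the first bound. The other two hold for the stopped process, by this inequality and by \eqref{Delta}. Removing the stopping costs $Ce^{-cn}$, by item 1.\ and H\"older's inequality.

\item We have $d(X-\bar X)=-(X-\bar X)Q^{-1}\Gamma dt-X(G-Q^{-1})\Gamma dt$. The first bound follows from Gronwall's lemma, \eqref{Taylor} and items 1.\ and 2. Then
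$$|D^\ell_t-\bar D^\ell_t|\le\big(\|X_t^{[\ell]}\|+\|\bar X_t^{[\ell]}\|\big)\,|X_t^{[\ell]}-\bar X_t^{[\ell]}|,$$
and $\rho\sqrt{\ell+d}\le C(\sqrt d+\alpha\sqrt\ell)$ gives the second. \qedhere
\end{enumerate}
\end{proof}

For $\omega=\kappa/n$ we have $\alpha\le(d+|\kappa-N|)/n$ and $\{\tau\le T\}\subset\{\theta\le T\}$. Item 3.\ of Theorem \ref{main} follows.

\subsection{Comparison with a smaller system}

\begin{prop}\label{upper}
In the setting of Theorem \ref{main}, $\hel(\widetilde P^{N,k},\mu^{\otimes k})\le C\min(1,\eps)$.
\end{prop}

\begin{proof}
We may suppose that $\eps\le\eps_0$, for a small $\eps_0=\eps_0(\lambda)$. Then $kd\le n/2$ and $2\rho\le\rho_0$. Moreover
\begin{equation}\label{budget}
\frac{(k+d)kd\rho^2}{n}+kd\,(\rho^4+\alpha^2+e^{-cn})\le C\eps^2 .
\end{equation}
We split $X$ into $X':=X^{[k]}$ and the matrix $X''$ of the other $n'':=n-k\ge n/2$ rows.

\begin{enumerate}
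\item {\it Two laws for $X$.} Let $\bP$ be the law of $X$. Let $\bP''$ be the law of the solution of \eqref{trunc} with $n''$ rows and the same $\omega$, and let $\bR:=\mu^{\otimes k}\otimes\bP''$. We work on the canonical space and write $\Delta'',G''$ for the analogues of $\Delta,G$ built from $X''$. Then
$$\Delta-\Delta''=\frac{D^k-k\Delta}{n''}=\frac{D^k-k\Delta''}{n}.$$
Under both $\bP$ and $\bR$, Lemma \ref{moments} gives $|D^k_t|_p\le C\rho\sqrt{kdn}$. It also gives $\|\Delta_t\|_p\le C\rho$ under $\bP$, and $\|\Delta''_t\|_p\le C\rho$ under $\bR$. We use the first expression above under $\bP$ and the second under $\bR$. Since $|\cdot|\le\sqrt d\,\|\cdot\|$ and $kd\le n$, we obtain under both laws
\begin{equation}\label{both}
|\Delta_t-\Delta''_t|_p\le C\rho\sqrt{kd/n},\qquad\|\Delta_t\|_p+\|\Delta''_t\|_p\le C\rho .
\end{equation}

\item {\it A conditional entropy.} The two laws have the same initial distribution and Lipschitz drifts. The difference of these drifts is $u_t\gamma_t^\top$, where $u$ has the two blocks
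$$u'=-X'(G-Q^{-1})\gamma,\qquad u''=-X''(G-G'')\gamma .$$
By \eqref{Taylor} and Lemma \ref{Lip},
$$|u_t|^2\le C|X'_t|^2(\|\Delta_t\|+\alpha)^2+C\|X''_t\|^2|\Delta_t-\Delta''_t|^2 .$$
Therefore $V:=\int_0^T|u_t|^2dt$ satisfies $|V|_2\le Ckd\rho^2$ under both laws. Let $\mathcal H=\mathcal H(X')$ be the entropy, relative to $\bP''$, of the conditional law of $X''$ given the whole path $X'$ under $\bP$. By Girsanov's theorem, Lemma \ref{entropy} applies. With the weight $\|X'_t\|^2$, it gives
\begin{equation}\label{weighted}
\E_\bP\big[\|X'_t\|^2\,\mathcal H\big]\le C(k+d)kd\rho^2 .
\end{equation}

\item {\it The reaction of the other rows.} Fix $t$. Let $\Pi$ be the Frobenius projection onto the convex set $\{x\in\R^{n''\times d}:\|x\|\le2\sqrt{n''}\}$, and set
$$\chi:=\Pi(X''_t)^\top\Pi(X''_t)/n''-Q_t,\qquad\bar\chi:=\E_\bR\chi .$$
Under both laws, $\chi=\Delta''_t$ outside an event of probability at most $Ce^{-cn}$, by item 2.\ of Lemma \ref{moments}. Hence $\|\chi-\Delta''_t\|_p\le Ce^{-cn}$ and $\|\bar\chi\|\le2\alpha+Ce^{-cn}$.

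As a function of $X''_t$, $\chi$ is $4/\sqrt{n''}$-Lipschitz for the Frobenius norms. Item 3.\ of Lemma \ref{Lip}, applied to $\bP''$, gives $|\E_\bP[\chi|X']-\bar\chi|^2\le C\mathcal H/n$. With \eqref{weighted},
\begin{equation}\label{reaction}
\E_\bP\Big[\|X'_t\|^2\,\big|\E_\bP[\chi|X']-\bar\chi\big|^2\Big]\le C\,\frac{(k+d)kd\rho^2}{n}.
\end{equation}

\item {\it The law of $X'$.} Under $\bP$, the drift of $X'$ differs from that of $\mu^{\otimes k}$ by $u'\gamma^\top$. The innovation theorem and Girsanov's theorem, see \cite[Chapter 7]{LS} and \cite{Lacker}, give
$$H\big({\rm Law}(X')\,|\,\mu^{\otimes k}\big)\le\frac12\int_0^T\E_\bP\big|\E_\bP[u'_t|\mathcal F^{X'}_t]\big|^2dt\le\frac12\int_0^T\E_\bP\big|\E_\bP[u'_t|X']\big|^2dt .$$
By \eqref{Taylor},
$$G_t-Q_t^{-1}=-Q_t^{-1}(\chi-\bar\chi)Q_t^{-1}-Q_t^{-1}(\Delta_t-\Delta''_t)Q_t^{-1}+R_t,$$
where $\|R_t\|_p\le C(\rho^2+\alpha+e^{-cn})$. It follows that
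\begin{align*}
\E_\bP\big|\E_\bP[u'_t|X']\big|^2\le{}&C\,\E_\bP\Big[\|X'_t\|^2\big|\E_\bP[\chi|X']-\bar\chi\big|^2\Big]\\
&+C\,\E_\bP\big[\|X'_t\|^2|\Delta_t-\Delta''_t|^2\big]+C\,\E_\bP\big[|X'_t|^2\|R_t\|^2\big].
\end{align*}
By \eqref{reaction}, \eqref{both} and \eqref{budget}, this is at most $C\eps^2$. So $\hel({\rm Law}(X'),\mu^{\otimes k})\le C\eps$.

\item {\it The barycenter.} Let $\mu'$ be the law of $\sqrt{k/N}\,Y+\sqrt{1-k/N}\,\zeta$, with $\zeta\sim\mu$ independent of $Y$. Since $Y$ is independent of $X'$, \eqref{contrasts} and the previous step give
$$\hel(\widetilde P^{N,k},\mu^{\otimes k})\le C\eps+\hel(\mu',\mu).$$
The processes $Y-Y_0$ and $\zeta-\zeta_0$ both have covariance $K_{s\wedge t}$. The first is independent of $Y_0$ and the second of $\zeta_T$. So for $x=Y$ and for $x=\zeta$, the bridge $x_t-x_0-K_tK_T^{-1}(x_T-x_0)$ has the same centered Gaussian law and is independent of $(x_0,x_T)$. The same is then true under $\mu'$.

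Thus $\hel(\mu',\mu)$ is the distance between the two laws of $(x_T,x_0-x_T)\in\R^{2d}$. Under $\mu$, this centered Gaussian vector has covariance ${\rm diag}(Q_T,K_T)\succeq\lambda^2I$. Under $\mu'$, its covariance differs from that matrix by $O(k/N)$ in operator norm. The formula for the relative entropy of Gaussian laws gives $\hel(\mu',\mu)\le Ck\sqrt d/N\le C\eps$. \qedhere
\end{enumerate}
\end{proof}

When $\eps\le\eps_0$, we have $\TV(P^{N,k},\widetilde P^{N,k})\le\P(\theta\le T)\le Ce^{-cn}$. Since $\eps\ge1/N$, Proposition \ref{upper} yields the upper bound in Theorem \ref{main}.

\section{The lower bound}\label{S5}

We will fix, in this order, a small time $t_0\le\lambda$, a large constant $L_1$ and a large integer $N_0$, all depending only on $\lambda$. Since $k,d,\kappa\le4n$, polynomial factors in these quantities are absorbed in terms of the form $O(e^{-cn})$.

\subsection{Reduction to a non-degenerate sample}

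Let $e$ be a unit eigenvector of $S_0$ for its least eigenvalue. That eigenvalue is at most $1/(S_0^{-1})_{11}$. Testing the inequality of Proposition \ref{life} on $e$, and using $K_T\succeq\lambda^2I$ and $r\ge d+2$, we get
$$\TV(P^{N,k},\mu^{\otimes k})\ge\P(\tau\le T)\ge\P\big(\chi^2_{N-d}\le\lambda^2\chi^2_{d+2}\big),$$
where the two variables are independent. If $N\le N_0$, the right-hand side is bounded below by a positive constant. If $N-d\le\lambda^2d/4$, it is at least $1/4$, because the events $\{\chi^2_{N-d}\le\lambda^2d/2\}$ and $\{\chi^2_{d+2}\ge d/2\}$ both have probability at least $1/2$. In either case item 1.\ of the theorem holds. Item 2.\ is trivial for $N\le N_0$, since $\eps$ is then bounded. For both items we may therefore suppose that
\begin{equation}\label{regular}
N>N_0,\qquad d\le(1-\lambda^2/6)\,n .
\end{equation}

By \eqref{DS}, the singular values of $X_0$ then lie in $[2\sqrt{\delta n},3\sqrt n]$, except with probability $O(e^{-cn})$. The drift in \eqref{trunc} has operator norm at most $C\sqrt n$, by Lemma \ref{Lip}. L\'evy's maximal inequality and \eqref{DS} provide a constant $L_0=L_0(\lambda)$, independent of $t_0$, such that
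$$\P\Big(\sup_{s\le t_0}\|X_s-X_0\|\ge L_0\sqrt{t_0n}\Big)\le2e^{-2n}.$$
We require $L_0\sqrt{t_0}\le\sqrt\delta$. Set $\vartheta:=0$ if a singular value of $X_0$ lies outside the above interval. Otherwise let $\vartheta$ be the first time at which $\|X_s-X_0\|\ge L_0\sqrt{t_0n}$. Then
\begin{equation}\label{vartheta}
\P(\vartheta\le t_0)\le Ce^{-cn},\qquad\delta nI\preceq S_s\preceq16nI\quad\text{for }s<\vartheta .
\end{equation}
In particular the truncation is inactive before $\vartheta$.

Below we write $t:=t_0$. We say that a polynomial $U$ in $(\eta^i_0,\eta^i_t)_{i\le k}$ is a {\it test of strength $z$} if it is centered under $\mu^{\otimes k}$ and there is $v>0$ such that
\begin{itemize}
\item $|U-\E U|_4\le v$ under both $\widetilde P^{N,k}$ and $\mu^{\otimes k}$;
\item $|\E U|\ge zv$ under $\widetilde P^{N,k}$.
\end{itemize}

\subsection{Positions against increments}

\begin{lem}\label{quadratic}
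If $t_0$ is small enough and \eqref{regular} holds with $N_0$ large enough, there is a test of strength $c\sqrt{kd}\,(d+|\kappa-N|)/N$.
\end{lem}

\begin{proof}
Consider
$$U_1:=\sum_{i\le k}\big(|\eta^i_t|^2-\Tr Q_t\big),\qquad U_2:=\sum_{i\le k}\big(|\eta^i_t-\eta^i_0|^2-\Tr K_t\big).$$
Both are centered under $\mu^{\otimes k}$. By \eqref{contrasts} and Lemma \ref{moments}, their gradients have $L^4$ norm at most $C\sqrt{kd}$ under both laws. Item 2.\ of Lemma \ref{Lip} allows us to take $v=C\sqrt{kd}$. It remains to compute the means under $\widetilde P^{N,k}$.

\begin{enumerate}
\item We have $\E|Y_t|^2=d+\Tr K_t$. By \eqref{Wishart} and \eqref{vartheta}, $\E|X_t|^2=nd+(n-2\kappa)\Tr K_t+O(e^{-cn})$. Exchangeability gives
\begin{equation}\label{U1}
\E U_1=\frac kN\big(\E|Y_t|^2+\E|X_t|^2-N\Tr Q_t\big)=\frac{2k}N(N-\kappa)\Tr K_t+O(e^{-cn}).
\end{equation}

\item Let $\Psi(x):=x(x^\top x)^{-1}$, which is the gradient of $\frac12\log\det x^\top x$. Writing $S=x^\top x$, we have
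$$\frac{\partial\Psi_{ib}}{\partial x_{ia}}=(S^{-1})_{ab}-\Psi_{ia}\Psi_{ib}-(xS^{-1}x^\top)_{ii}(S^{-1})_{ab}.$$
The sum of this over $i$ is $(n-d-1)(S^{-1})_{ab}$. Also $\langle\Psi\Gamma,\Psi\rangle=\Tr(\Gamma S^{-1})$. Since $\Psi$ is a gradient, the generator of $X$ in \eqref{YX} maps $\Psi$ to
$$\nabla\Big(\frac{n-d-1}2\Tr(\Gamma S^{-1})-\frac\kappa2\Tr(\Gamma S^{-1})\Big)=q\,\Psi\Gamma S^{-1},\qquad q:=\kappa-(N-d-2).$$
Therefore, up to time $\vartheta$, $\Psi_s:=\Psi(X_s)$ satisfies
\begin{equation}\label{Psi}
\Psi_s-\Psi_0=q\int_0^s\Psi_u\Gamma_uS_u^{-1}du+\text{martingale}.
\end{equation}

\item Since $X_s^\top\Psi_s=I=X_0^\top\Psi_0$, the drift of $|X_s-X_0|^2$ before $\vartheta$ is
$$n\Tr\Gamma_s-2\kappa\Tr\big((X_s-X_0)^\top\Psi_s\Gamma_s\big)=n\Tr\Gamma_s+2\kappa\Tr\big(X_0^\top(\Psi_s-\Psi_0)\Gamma_s\big).$$
We take expectations for the processes stopped at $\vartheta$ and insert \eqref{Psi}. By \eqref{vartheta}, each replacement of $t\wedge\vartheta$ by $t$ costs $O(e^{-cn})$. Since $\E|Y_t-Y_0|^2=\Tr K_t$, we obtain
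\begin{equation}\label{U2}
\E U_2=\frac{2k\kappa q}N\,\E[J\mathbf 1_{\vartheta>t}]+O(e^{-cn}),\qquad J:=\int_0^t\!\!\int_0^s\Tr\big(X_0^\top\Psi_u\Gamma_uS_u^{-1}\Gamma_s\big)du\,ds .
\end{equation}
On $\{\vartheta>t\}$ we have $\|X_0^\top\Psi_u-I\|\le C\sqrt t$ and $\|S_u^{-1}-S_0^{-1}\|\le C\sqrt t/n$, with $C$ independent of $t$. The function $(u,s)\mapsto\Tr(\Gamma_uS_0^{-1}\Gamma_s)$ is symmetric. Hence
$$J\ge\frac12\Tr(K_tS_0^{-1}K_t)-Ct^{5/2}\frac dn\ge\frac dn\Big(\frac{\lambda^2t^2}{18}-Ct^{5/2}\Big).$$
We now fix $t=t_0$ so that the last bracket is positive.
\end{enumerate}
By \eqref{U1} and \eqref{U2},
$$|\E U_1|+|\E U_2|\ge c\,\frac{kd}N\big(|\kappa-N|+|\kappa-(N-d-2)|\big)-Ce^{-cn}.$$
The bracket is at least $\max(|\kappa-N|,d+2)$, and the exponential term is negligible for $N_0$ large. So one of $U_1,U_2$ is the required test.
\end{proof}

\subsection{Correlations between particles}

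The term $kd/N$ has another origin. By \eqref{Delta}, nothing damps the errors of the empirical covariance, so it fluctuates more than that of an independent sample.

\begin{lem}\label{quartic}
If $L_1$ and $N_0$ are large enough, $N>N_0$ and $d+|\kappa-N|\le\sqrt{kd}/L_1$, there is a test of strength $ckd/N$.
\end{lem}

\begin{proof}
Set $\ell:=k-1$. The hypothesis gives $d\le k/L_1^2$ and $\alpha\le\sqrt{kd}/(L_1n)$. For $L_1$ large we therefore have
$$\ell\ge\max(k/2,\,d,\,2),\qquad\rho\le C/L_1\le\rho_0,\qquad\ell\alpha^2\le Cd .$$
Put $A^i:=X^i_t(X^i_t)^\top-Q_t$ and
$$U_3:=\sum_{i,j\le\ell,\ i\ne j}\langle A^i,A^j\rangle .$$
By \eqref{contrasts}, $U_3$ is a function of the first $k$ particles and is centered under $\mu^{\otimes k}$.

\begin{enumerate}
\item The gradient of $U_3$ with respect to $X^i_t$ is $4(D^\ell_t-A^i)X^i_t$. So
$$|\nabla U_3|\le4\|X_t^{[\ell]}\|\,|D_t^\ell|+4\Big(\sum_{i\le\ell}|A^i|^2|X^i_t|^2\Big)^{1/2}.$$
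By Lemma \ref{moments}, under both laws this has $L^4$ norm at most $C\ell d+C\sqrt{\ell d^3}\le Ckd$. By Lemma \ref{Lip} we may take $v=Ckd$.

\item Let $g_s:=(\Tr Q_s)^2+\Tr Q_s^2$. If $X^1$ is replaced by $\bar X^1$, then $\E|A^1|^2$ equals $g_t$. Item 3.\ of Lemma \ref{moments}, applied to one row, thus gives $\E|A^1|^2\le g_t+Cd^2\rho$.

In \eqref{Delta}, the term $n\Delta_0+M_{t\wedge\theta}$ is centered and $K_t$ is deterministic. Hence
\begin{align*}
\E|n\Delta_t|^2&\ge\E|n\Delta_0|^2+\E|M_{t\wedge\theta}|^2-Ce^{-cn}\\
&=ng_0+2\,\E\int_0^{t\wedge\theta}\big(\Tr S_s\Tr\Gamma_s+\Tr(S_s\Gamma_s)\big)ds-Ce^{-cn}\\
&\ge ng_0+n(g_0-g_t)-Cnd^2\rho .
\end{align*}
In the last line we used $S_s=n(Q_s+\Delta_s)$ and $\dot g_s=-2\big(\Tr Q_s\Tr\Gamma_s+\Tr(Q_s\Gamma_s)\big)$.

On the other hand, $n\Delta_t=\sum_{i\le n}A^i$, so exchangeability gives
$$\E|n\Delta_t|^2=n\E|A^1|^2+n(n-1)\E\langle A^1,A^2\rangle.$$
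It follows that
$$(n-1)\E\langle A^1,A^2\rangle\ge2(g_0-g_t)-Cd^2\rho .$$
Now $g_0=d^2+d$ and $g_t\le(1-\lambda t_0)^2g_0$. For $L_1$ large, the right-hand side is at least $cd^2$. Therefore $\E U_3\ge ck^2d^2/N$. \qedhere
\end{enumerate}
\end{proof}

\subsection{End of the proof of Theorem \ref{main}}

Suppose \eqref{regular}. If $d+|\kappa-N|\le\sqrt{kd}/L_1$, we use Lemma \ref{quartic}, and otherwise Lemma \ref{quadratic}. In both cases we obtain a test of strength $c\eps$.

Let $\mathsf t$ and $\mathsf h$ be the total variation and Hellinger distances between the laws of $(\eta^i_0,\eta^i_{t_0})_{i\le k}$ under $\widetilde P^{N,k}$ and under $\mu^{\otimes k}$. Lemma \ref{test} gives
$$\mathsf t\,\mathsf h\ge c\min(1,\eps)^2,\qquad\mathsf t\ge1-C\eps^{-2}.$$
By Proposition \ref{upper}, $\mathsf h\le C\min(1,\eps)$. Hence $\mathsf t\ge c\min(1,\eps)$.

The original and truncated systems agree up to time $\vartheta$. So any set $E$ of paths determined by times $0$ and $t_0$ satisfies $P^{N,k}(E)\le\widetilde P^{N,k}(E)+\P(\vartheta\le t_0)$. Taking the supremum of $\mu^{\otimes k}(E)-P^{N,k}(E)$ over these sets gives
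$$\TV(P^{N,k},\mu^{\otimes k})\ge\mathsf t-Ce^{-cn}.$$
Since $1/N\le\eps\le3N$, the last term can be absorbed when $N_0$ is large. This proves the lower bound in item 1., as well as item 2. \qed

\section{Appendix}

\subsection{Dimension-free inequalities for the truncated system}

\begin{lem}\label{Lip}
\begin{enumerate}
\item For the Frobenius norms, $f$ is $\delta^{-2}$-Lipschitz on symmetric matrices, and $x\mapsto xf(x^\top x/n)$ is $\delta^{-1}$-Lipschitz on $\R^{n\times d}$. Moreover $\|xf(x^\top x/n)\|\le\sqrt{n/\delta}$.
\item Let $U$ be a polynomial in $(Y_0,X_0,Y_t,X_t)$, where $X$ solves \eqref{trunc}. Then $|U-\E U|_4\le C|\nabla U|_4$. The same holds for polynomials in the values at times $0$ and $t$ of independent copies of $\zeta$.
\item Let $\varphi$ be an $L$-Lipschitz map from $\R^{n\times d}$ to a Euclidean space, and let $\pi$ be a probability on paths. Then
$$|\E_\pi\varphi(X_t)-\E\varphi(X_t)|^2\le CL^2H(\pi\,|\,{\rm Law}(X)).$$
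\end{enumerate}
\end{lem}

\begin{proof}
\begin{enumerate}
\item Let $A,A'$ be symmetric, with eigenpairs $(a_i,e_i)$ and $(a'_j,e'_j)$. For any function $\psi$,
$$|\psi(A)-\psi(A')|^2=\sum_{i,j}(\psi(a_i)-\psi(a'_j))^2\langle e_i,e'_j\rangle^2.$$
So Lipschitz constants carry over from scalars to symmetric matrices. Apply this to $f$. Then apply it to the odd function $s\mapsto sf(s^2/n)$, evaluated at $\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$. That function is $\delta^{-1}$-Lipschitz and bounded by $\sqrt{n/\delta}$.

\item By item 1.\ and the discrete Gronwall lemma, the Euler approximation of $(Y_0,X_0,Y_t,X_t)$ is a $C$-Lipschitz function of a standard Gaussian vector, with $C$ independent of the step. It converges in every $L^p$. The same is true for copies of $\zeta$. For a standard Gaussian vector we have $|\psi-\E\psi|_4\le C|\nabla\psi|_4$ with a universal constant, by the Poincar\'e inequality applied to $\psi$ and to $(\psi-\E\psi)^2$. We pass to the limit.

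\item The same approximation and Gaussian concentration \cite{Ledoux} give $\log\E e^{\langle y,\varphi(X_t)-\E\varphi(X_t)\rangle}\le CL^2|y|^2$ for all $y$. By the variational formula for the entropy,
$$\langle y,\E_\pi\varphi(X_t)-\E\varphi(X_t)\rangle\le H(\pi\,|\,{\rm Law}(X))+CL^2|y|^2.$$
We optimize over $y$. \qedhere
\end{enumerate}
\end{proof}

\subsection{A weighted bound on a conditional entropy}

\begin{lem}\label{entropy}
Let $\bR=\bR'\otimes\bR''$ be a product law for a pair of paths $(x',x'')$, and let $\bP$ be an equivalent law with density $\Lambda$. Suppose that
$$\log\Lambda=\mathcal M^\bR-V/2=\mathcal M^\bP+V/2,$$
where $\mathcal M^\bR$ (resp.\ $\mathcal M^\bP$) is the terminal value of a continuous $\bR$- (resp.\ $\bP$-) local martingale, null at $0$, with total quadratic variation $V$. Let $\mathcal H(x'):=H(\bP(dx''|x')\,|\,\bR'')$. Then, for every measurable $w=w(x')\ge0$,
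$$\E_\bP[w\mathcal H]\le C\big(\|w\|_{L^2(\bP)}\|V\|_{L^2(\bP)}+\|w\|_{L^2(\bR)}\|V\|_{L^2(\bR)}\big),$$
where $C$ is universal.
\end{lem}

\begin{proof}
Let $\phi(z):=z\log z-z+1\ge0$ and $\bar\Lambda(x'):=\int\Lambda\,d\bR''$. The conditional density is $\Lambda/\bar\Lambda$, so $\bar\Lambda\mathcal H=\int\phi(\Lambda)d\bR''-\phi(\bar\Lambda)$. Hence $\E_\bP[w\mathcal H]\le\E_\bR[w\phi(\Lambda)]$.

Next, $\phi(e^y)=\int_0^yue^udu\le(1+e^y)\min(y^2,|y|)$. If $y=\mathcal M\pm V/2$, then $\min(y^2,|y|)\le4\mathcal M^2+V$, as one sees by distinguishing whether $|\mathcal M|\ge V/2$. Therefore
$$\E_\bP[w\mathcal H]\le\E_\bR\big[w\,(4(\mathcal M^\bR)^2+V)\big]+\E_\bP\big[w\,(4(\mathcal M^\bP)^2+V)\big].$$
The Cauchy-Schwarz and Burkholder-Davis-Gundy inequalities conclude the proof.
\end{proof}

\subsection{From a difference of means to total variation}

\begin{lem}\label{test}
Let $P,R$ be probabilities and $U$ a random variable. Suppose that $\E_RU=0$, that $|U-\E U|_4\le v$ under both $P$ and $R$, and that $|\E_PU|\ge zv$, with $v,z>0$. Then, for a universal constant $c>0$,
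$$\TV(P,R)\,\hel(P,R)\ge c\min(1,z)^2,\qquad\TV(P,R)\ge1-8z^{-2}.$$
\end{lem}

\begin{proof}
Let $y:=|\E_PU|$ and let $p,q$ be densities of $P,R$. Two applications of the Cauchy-Schwarz inequality give
$$y^2\le2\TV(P,R)\int U^2|p-q|\le2\TV(P,R)\,\hel(P,R)\Big(2\int U^4(p+q)\Big)^{1/2}.$$
The last factor is at most $2(v+y)^2$, which proves the first bound. The second follows from Chebyshev's inequality, applied under each law to the event $\{|U|\le y/2\}$.
\end{proof}

\end{document}
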